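\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title[]{Randomized Near Neighbors and Giant Components: a Proof without Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take $n$ uniform random points in $[0,1]^d$ and join each of them to each of its $k$ nearest neighbors with probability $p$. Linderman, Mishne, Kluger \& Steinerberger showed that $k \sim \log n$ and $pk \sim \log\log n$ produce a connected component of size $n-o(n)$ with high probability. We give a short proof from first principles: two union bounds followed by a red--blue coloring. The proof works in every dimension $d \geq 1$ and requires only $pk \to \infty$, which is also necessary.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Introduction.}
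The $k$-nearest neighbor graph on $n$ random points in a square becomes connected when $k$ is of order $\log n$: Balister, Bollob\'as, Sarkar \& Walters \cite{bbsw} place the transition between $0.3043\log n$ and $0.5139 \log n$. The graph then has $\sim n\log n$ edges, which raises the following question.
\begin{quote}
How many of these edges can be discarded at random if almost all of the points are to remain in one connected component?
\end{quote}
The main theorem of Linderman, Mishne, Kluger \& Steinerberger \cite[Theorem 2]{lmks} says that $\sim n\log\log n$ edges are enough. (The journal version, with Jaffe, is \cite{jaffe}; our references are to the preprint.) The purpose of this note is to give a simpler proof.

\subsection{Randomized Near Neighbors.}
Let $d \geq 1$ and sample $n \geq 2$ points independently and uniformly from $[0,1]^d$. Every point \emph{selects} each of its $k$ nearest neighbors with probability $p \in (0,1]$, all selections being independent. In the graph $G$, two points are joined if at least one of them selects the other. Logarithms are natural and
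$$ C_d = 32\,(4d+6)^d.$$

\begin{thm} \label{thm:main}
Let $C_d \log n \leq k < n$. With probability at least $1-3/n$, the graph $G$ has a connected component of size at least
$$ \left(1 - \frac{C_d}{\sqrt{pk}}\right) n.$$
\end{thm}

\begin{enumerate}
\item For $k = \lceil C_d\log n \rceil$ and $p = c \log\log n/\log n$, with any $c>0$, the component has size $n-o(n)$. This is \cite[Theorem 2]{lmks}.
\item The function $\log\log n$ can be replaced by any function that tends to infinity. It cannot be replaced by a bounded one (see the end of \S\ref{sec:proof}).
\item The result also holds if every point selects a fixed number of its $k$ nearest neighbors, which is the formulation in the abstract of \cite{lmks} (see \S\ref{sec:ulam}).
\end{enumerate}

One more union bound improves the error term.

\begin{thm} \label{thm:rate}
Let $C_d \log n \leq k < n$ and $pk \geq C_d^2$. With probability at least $1-4/n$, the number of points outside the largest component of $G$ is at most
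$$ 3n\, e^{-2pk/C_d} + \log n.$$
\end{thm}

For the parameters in (1), this is $O(n/(\log n)^{2c})$. We thus also recover the polylogarithmic saving that appears in the proof in \cite{lmks}.

\subsection{The Big Picture.}
As in \cite{lmks}, we start by cutting $[0,1]^d$ into cubes with $\sim k$ points each. The argument in \cite{lmks} then asks for the graph inside a cube to be connected. This fails in some cubes, so a connectivity estimate for Erd\H{o}s--R\'enyi graphs has to be followed by a percolation argument on the grid of cubes (an enumeration of connected sets and an isoperimetric inequality, which needs $d \geq 2$) and by a separate estimate for the edges between cubes. We ask for a property that fails nowhere.
\begin{quote}
Any two disjoint sets of $s \sim \sqrt{k/p}$ points, lying in one cube or in two adjacent cubes, are joined by an edge.
\end{quote}
There are at most $n3^k$ such pairs of sets and each fails with probability at most $e^{-ps^2}$, so a union bound suffices. Since $s = o(k)$ when $pk \to \infty$, the giant component then follows deterministically.

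Joining all pairs of large sets by a union bound is a standard device for Erd\H{o}s--R\'enyi graphs. Ben-Eliezer, Krivelevich \& Sudakov \cite{bks} obtain long paths from this property by stopping a search at the right moment (see Krivelevich \cite[Proposition 2.2 and Theorem 3.4]{kriv}), and Lemma \ref{lem:color} below is a local relative of that argument. Among proofs for spatial models, the closest we know are those of Bennett, Frieze \& Pegden \cite{bfp} for percolated random geometric graphs and of Chakraborty, Luh \& Singh \cite{cls} for percolated powers of a cycle. Both study connectivity, and both work with a large component in a cell instead of requiring the cell to be connected. In our proof no such local components have to be constructed or linked.

We also mention the work of Broutin, Devroye \& Lugosi \cite{bdl} on a planar model in which every point selects at least one neighbor within a given radius. Using branching random walks and percolation, they obtain a component of size $(1-\varepsilon)n$ as soon as the mean number of selections exceeds $1$. Our argument does not reach such thresholds.

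\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

\subsection{A Coloring Lemma.}
Suppose that the vertex set of a finite graph is partitioned into \emph{cells}, and that the cells are themselves the nodes of a connected graph (for us, a grid). Call two cells \emph{close} if they are equal or adjacent. For an integer $s \geq 1$, an \emph{$s$-pair} is a pair of disjoint sets $A \subset Q$ and $B \subset R$ of $s$ vertices each, where $Q$ and $R$ are close cells.

\begin{lemma} \label{lem:color}
If every cell has at least $2s$ vertices and every $s$-pair is joined by an edge, then there is a connected component that misses fewer than $2s$ vertices of every cell.
\end{lemma}

\begin{proof}
Paint each connected component red or blue, in any way. Call a cell red if it has at least $s$ red vertices and blue if it has at least $s$ blue vertices; every cell is at least one of the two. No edge joins vertices of different colors, so a red cell is never close to a blue cell. Hence no cell has both colors and, since the graph of cells is connected, all cells have the same color.

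Now start with everything blue and repaint the components red, one at a time. At some step, say when the component $K$ is repainted, all cells turn from blue to red. A vertex outside $K$ is either red just before this step or blue just after it, and every cell has fewer than $s$ vertices of each kind.
\end{proof}

\subsection{Outline of the Proof.}
We define the cells in Step 1, show that all $s$-pairs are joined in Step 2, and apply the lemma in Step 3. Throughout, we set
$$ \varepsilon = \frac{C_d}{\sqrt{pk}} \qquad \mbox{and} \qquad s = \left\lceil 2\sqrt{k/p} \,\right\rceil.$$
We may assume $\varepsilon \leq 1$, since otherwise there is nothing to prove.

\subsection{Step 1.}
Let $D = (2d+3)^d$ and $L = \lceil (2Dn/k)^{1/d} \rceil$. Cut $[0,1]^d$ into $L^d$ cubes of side length $1/L$. A cell is the set of sample points in one cube, and two cells are adjacent if their cubes share a $(d-1)$-dimensional face. (Almost surely, no point lies on a face and no two distances are equal.) The rounding increases $L$ by a factor of at most $2$, so the expected size $\mu = n/L^d$ of a cell satisfies
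\begin{equation} \label{eq:mu}
16 \log n \leq \frac{16k}{C_d} \leq \mu \leq \frac{k}{2D}.
\end{equation}
The size $N$ of a given cell is binomial, so $\mathbb{E}\, z^N \leq e^{(z-1)\mu}$ for $z>0$. Markov's inequality with $z=1/2$ and $z=2$ gives the usual Chernoff bounds
$$ \mathbb{P}(N \leq \mu/2) \leq (2/e)^{\mu/2} \qquad \mbox{and} \qquad \mathbb{P}(N \geq 2\mu) \leq (e/4)^{\mu}.$$
Both are at most $e^{-\mu/8} \leq n^{-2}$, and there are $n/\mu \leq n$ cells. Thus, with probability at least $1-2/n$,
\begin{equation} \label{eq:cells}
\mbox{every cell has between $\mu/2$ and $2\mu$ points.}
\end{equation}
From now on we fix points satisfying \eqref{eq:cells}, so that only the selections are random.

If $x \neq y$ lie in close cells, then $\|x-y\| \leq (d+1)/L$. All sample points within this distance of $x$ lie in the block of at most $D$ cubes centered at the cube of $x$, and this block holds at most $2D\mu \leq k$ points. Therefore
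\begin{equation} \label{eq:near}
\mbox{points in close cells are among each other's $k$ nearest neighbors.}
\end{equation}

\subsection{Step 2.}
By \eqref{eq:near}, we can specify an $s$-pair $(A,B)$ by naming one point of $A$ and saying, for each of its $k$ nearest neighbors, whether it belongs to $A$, to $B$ or to neither. So there are at most $n3^k$ such pairs. Again by \eqref{eq:near}, every point of $A$ has a chance to select every point of $B$, and the probability that none of these selections is made is $(1-p)^{s^2} \leq e^{-ps^2} \leq e^{-4k}$. Hence
$$ \mathbb{P}\left(\mbox{some $s$-pair is not joined by an edge}\right) \leq n 3^k e^{-4k} \leq n e^{-2k} \leq \frac{1}{n}.$$

\subsection{Step 3.}
With probability at least $1-3/n$, then, \eqref{eq:cells} holds and every $s$-pair is joined. Since $k/p \geq 1$, we get from \eqref{eq:mu} that
\begin{equation} \label{eq:s}
2s \leq 6\sqrt{k/p} = \frac{6\varepsilon k}{C_d} \leq \frac{3}{8}\,\varepsilon\mu.
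\end{equation}
In particular, every cell has at least $2s$ points. Lemma \ref{lem:color} gives a component that misses fewer than $2sL^d \leq \varepsilon\mu L^d = \varepsilon n$ points in total. \qed

\medskip

\textbf{Sharpness.} Given the points, $x$ is isolated with probability $(1-p)^{k+j(x)}$, where $j(x)$ is the number of points that have $x$ among their $k$ nearest neighbors. The average of $j(x)$ is $k$, so by convexity, for $p \leq 1/2$,
$$ \mathbb{E}\, \#\left\{\mbox{isolated points}\right\} \geq n(1-p)^{2k} \geq n e^{-4pk}.$$
If $k \geq C_d \log n$ and $pk$ stays bounded along a subsequence, then $p \to 0$ and the expected proportion of isolated points stays bounded away from $0$ along it. In this range of $k$, there is therefore a component of size $n-o(n)$ with high probability if and only if $pk \to \infty$.

\section{Proof of Theorem \ref{thm:rate}} \label{sec:rate}

\begin{proof}
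We keep the notation of \S\ref{sec:proof}; the assumption $pk \geq C_d^2$ means $\varepsilon \leq 1$. Fix points satisfying \eqref{eq:cells} and call a set $S$ of points \emph{thin} if every cell has at least $\mu/8$ points outside $S$. If no edge leaves a given thin set $S$, then each $x \in S$ has failed to select any of the points of its own cell that lie outside $S$. By \eqref{eq:near} and \eqref{eq:mu}, this has probability at most $q^{|S|}$, where
$$q = e^{-p\mu/8} \leq e^{-2pk/C_d}.$$
Let $t = 3nq + \log n$. The probability that some thin set of size at least $t$ has no edge leaving it is at most
$$ \sum_{|S| \geq t} q^{|S|} \leq e^{-t}\sum_{S} (eq)^{|S|} = e^{-t}(1+eq)^n \leq e^{enq - t} \leq \frac{1}{n}.$$
By \eqref{eq:cells} and \eqref{eq:s}, the component found in Step 3 contains at least $\mu/2 - 3\mu/8 = \mu/8$ points of every cell. Its complement is thus a thin set that no edge leaves. Altogether, with probability at least $1-4/n$, this component exists and misses fewer than $t$ points.
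\end{proof}

\section{A Fixed Number of Selections} \label{sec:ulam}

In the Ulam-type construction of \cite[\S 5]{lmks}, every point independently selects a uniformly random set of exactly $\ell$ of its $k$ nearest neighbors, where $1 \leq \ell \leq k$. Put $p = \ell/k$. The probability that a point selects none of $b$ given points among its $k$ nearest neighbors is
$$ \binom{k-b}{\ell} \Big/ \binom{k}{\ell} \leq \left(1-\frac{b}{k}\right)^{\ell} \leq e^{-pb}.$$
This bound and the independence of different points are all that Step 2 and \S\ref{sec:rate} need to know about the selections. Both theorems therefore hold for this construction with $pk$ replaced by $\ell$. In particular, for $C_d\log n \leq k < n$ and any $\ell \to \infty$, there is a connected component of size $n-o(n)$ with high probability.

\end{document}
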